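# Topological conditions to decompose smooth functions continuously as sums of squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a regular non-negative function can be written as a sum of squares of regular functions in a way which depends continuously on the function, and how many squares this takes. On a closed manifold $M$ of dimension $d$, we show that $n$ squares are enough if and only if $M\times\mathbb R$ can be immersed in $\mathbb R^n$. The required number can be as large as $2d$, although any single function with non-degenerate zeros needs only $d+1$. The answer is the same under second order conditions on the zeros, where two derivatives are lost, and for arbitrary non-negative functions, where half of them are lost. The main ingredient is a sharp form of the Fefferman–Phong theorem: every non-negative $C^{3,1}$ function on $\mathbb R^d$ is a sum of $d+1$ squares of $C^{1,1}$ functions. This number is optimal, and the decomposition can be made as stable in the uniform norm as the ordinary square root.

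## 1. Introduction

Decompositions of a non-negative function into squares of regular functions are used to prove lower bounds for pseudo-differential operators [5], estimates for degenerate elliptic equations [6], and convergence rates in global optimization [13]. With the last application in mind, Marteau-Ferey, Bach and Rudi [11] gave second order conditions under which a $C^p$ function on a manifold is a sum of squares of $C^{p-2}$ functions. When the zeros are isolated, their count of the squares depends on the manifold only through its dimension.

### The importance of continuity

These results treat one function at a time, and their proofs choose charts, bases and cut-off functions adapted to it. In applications, the function is often known only approximately, or moves with a parameter, and one would like nearby functions to have nearby decompositions. The map $f\mapsto\sqrt f$ is continuous for the uniform norm, but it destroys regularity. We ask whether continuity and regularity can be obtained together, and at what cost in the number of squares.

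### Problem setting

Let $M$ be a closed (compact, connected, boundaryless) smooth manifold of dimension $d\ge1$. A *rule with $n$ squares* on a set of non-negative functions is a map $\Phi$ which assigns to each of them a function $\Phi(f):M\to\mathbb R^n$ such that
$$f=|\Phi(f)|^2=\sum_{i=1}^n\Phi_i(f)^2 .$$

Following [11], $f\geq0$ satisfies the *normal Hessian condition* (NHC) if its set of zeros $\mathcal Z$ is a $C^1$ sub-manifold and, at each zero, the Hessian is positive on the vectors not tangent to $\mathcal Z$. It satisfies the *strict Hessian condition* (SHC) if the Hessian is positive definite at each zero. Positive functions satisfy both. We call *type* of an NHC function the list $(n_1,\dots,n_d)$, where $n_j$ is the number of components of $\mathcal Z$ of dimension $j$. Isolated zeros are not counted, so the SHC functions are those of type zero.

For $t=m+\beta$ with $m\in\mathbb N$ and $0<\beta\le1$, we write $[f]_t$ for the $\beta$-Hölder seminorm of $d^mf$, and $\Lambda^t$ for the class $C^{m,\beta}_{loc}$. Thus $\Lambda^4=C^{3,1}_{loc}$ and $\Lambda^2=C^{1,1}_{loc}$.

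### 1.1. Intuition and previous results

For a single function, the following is known.

**Theorem 1.1** ([11]). *If $f\in C^p(M)$, $p\ge2$, satisfies the NHC, then $\mathcal Z$ is of class $C^{p-1}$ and $f$ is a finite sum of squares of $C^{p-2}$ functions. If $f$ satisfies the SHC, then $d+1$ squares are enough.*

The number $d+1$ is explained by the function $|x-y|^2+t^2$, which is the squared length of $(x-y,t)$. On a manifold, this vector naturally belongs to $T_yM\oplus\mathbb R$, and turning it into $d+1$ numbers requires a basis. One function needs finitely many bases, whereas a continuous rule must handle all the points $y$ coherently. This suggests that the natural square root of $f$ is a section of the bundle $TM\oplus\mathbb R$.

### Contribution

We show that this is the case, even when the zeros are degenerate.

**Theorem 1.2.** *Let $n\geq 1$ and $p\ge3$ be integers, and let $2<s\le4$. The following are equivalent.*

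1. *$M\times\mathbb R$ can be immersed in $\mathbb R^n$.*
2. *On smooth SHC functions, there is a rule with $n$ squares which is continuous from $C^\infty$ to $C^1$.*
3. *On the $C^p$ NHC functions of each given type, there is a rule with $n$ squares which is continuous from $C^p$ to $C^{p-2}$.*
4. *On all non-negative functions of $\Lambda^s(M)$, there is a rule with $n$ squares which is continuous from $\Lambda^s$ to $C^1$ and satisfies $\|\Phi(f)\|_{\Lambda^{s/2}}^2\le C\|f\|_{\Lambda^s}$.*

Hence $d+1$ squares are enough on spheres and tori, while $2d$ are needed on $\mathbb{RP}^d$ when $d$ is a power of two (Corollary 3.5). The type cannot be left free in the third statement when $p\ge5$ (Proposition 3.4).

The fourth statement is the hardest. It rests on the following result, which to our knowledge is new even for a single function when $d\ge2$.

**Theorem 1.3.** *Let $2<s\le4$. On the non-negative functions on $\mathbb R^d$ with $[f]_s\le1$, there is a rule $\Phi$ with $d+1$ squares such that*
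$$[\Phi(f)]_{s/2}\le C,\qquad \|\Phi(f)-\Phi(g)\|_\infty\le C\|f-g\|_\infty^{1/2},$$
*where $C$ depends only on $d$ and $s$. None of the three numbers $d+1$, $s/2$ and $1/2$ can be improved.*

### Background

Without assumptions on the zeros, the reference result is the following.

**Theorem 1.4** (Fefferman–Phong [5], see also [6]). *A non-negative $C^{3,1}$ function on $\mathbb R^d$ is a sum of $N(d)$ squares of $C^{1,1}$ functions, for some finite $N(d)$.*

Bony, Broglia, Colombini and Pernazza [2] showed that $C^{1,1}$ cannot be replaced by $C^2$ when $d\ge4$, even for smooth functions. The restriction $s\le4$ is therefore necessary in general.

**Number of squares.** In dimension one, Bony [1] obtained half of the regularity with two squares. In higher dimension, the classical proof is an induction on $d$, in which each step multiplies the number of squares by a constant coming from a covering argument. Hölder versions are due to Korobenko and Sawyer [9] and to MacDonald [10], who also estimates the number of squares and whose work is the closest to Theorem 1.3. We know of no earlier bound on $N(d)$ which is polynomial in $d$.

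Our proof uses no induction. It averages polynomial models as in Whitney's extension theorem [14], and obtains them through the proximal regularization of Moreau [12].

**Continuity.** For polynomials, Delzell [4] gave a solution of Hilbert's 17th problem which depends continuously on the coefficients. We are not aware of earlier work on the corresponding question for differentiable functions.

### Organisation of the work

Section 2 states the Euclidean result in the precise form needed later, and shows that it is optimal. Section 3 treats manifolds and proves Theorem 1.2. Section 4 contains the full proof of the Euclidean result. Section 5 lists remaining questions.

## 2. Decomposition with $d+1$ squares (Euclidean case)

### Definitions and notations

We fix $2<s\le4$ and set $\alpha=s/2-1\in(0,1]$. Constants $c,C>0$ depend only on $d$ and $s$, and $a\asymp b$ means $cb\le a\le Cb$. Balls $B(x,\rho)$ are closed. The cone of symmetric positive semi-definite matrices is denoted $\mathbb S_+$.

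### 2.1. A vector field and a scalar remainder

For a continuous $f\ge0$ on $\mathbb R^d$, define
$$r(x)=r_f(x)=\min_{y\in\mathbb R^d}\big(f(y)+|x-y|^s\big)^{1/s}.$$
This measures how far one must go from $x$ to find an approximate zero. A minimizer $y$ is called a *base point* of $x$. It satisfies
$$|x-y|\le r(x),\qquad r(y)^s\le f(y)\le r(x)^s. \tag{2.1}$$
The function $r$ is $1$-Lipschitz, as a minimum of $1$-Lipschitz functions, and it vanishes exactly on $\mathcal Z$. Moreover,
$$|r_f^s-r_g^s|\le\|f-g\|_\infty. \tag{2.2}$$

**Theorem 2.1.** *There is $\varepsilon_0\in(0,1]$, depending only on $d$ and $s$, such that one can associate with every $f\ge0$ satisfying $[f]_s\le\varepsilon_0$ two $C^1$ maps $X_f:\mathbb R^d\to\mathbb R^d$ and $\varphi_f:\mathbb R^d\to\mathbb R$ with the following properties:*

- *(i) $f=|X_f|^2+\varphi_f^2$;*
- *(ii) $[X_f]_{s/2}+[\varphi_f]_{s/2}\le C$;*
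- *(iii) $\varphi_f\asymp r_f^{s/2}$ and $\operatorname{dist}(dX_f,\mathbb S_+)\le Cr_f^\alpha$ at every point;*
- *(iv) $\|X_f-X_g\|_\infty+\|\varphi_f-\varphi_g\|_\infty\le C\|f-g\|_\infty^{1/2}$.*

*Main steps of the proof.* The details are in Section 4.

*Step 1.* On a ball of radius $\rho\ge r$, we have $f=|Y|^2+O(\rho^s)$ for a quadratic map $Y$ whose differential is almost in $\mathbb S_+$.

*Step 2.* The condition on the differential removes the freedom to rotate $Y$, and makes it unique up to $O(\rho^{s/2})$.

*Step 3.* When $\rho\asymp r$, we can arrange that $f-|Y|^2\asymp\rho^s$, with $Y$ taken from a list which does not depend on $f$.

*Step 4.* We average these maps with a partition of unity. This does not increase the number of squares, and by convexity the remainder stays positive.

*Steps 5 and 6.* Regularity and stability both follow from the uniqueness in Step 2.

### 2.2. Consequences and optimality

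The rule of Theorem 1.3 is $\Phi(f)=\varepsilon_0^{-1/2}(X_{\varepsilon_0f},\varphi_{\varepsilon_0f})$. It also gives a statement on open sets.

**Corollary 2.2.** *On any open set $\Omega\subset\mathbb R^d$, a non-negative function of class $\Lambda^s$ is a sum of $d+1$ squares of functions of class $\Lambda^{s/2}$.*

*Proof.* Let $(\chi_k)$ be a smooth, locally finite partition of unity on $\Omega$ with compact supports. Let $w=\sum c_k\chi_k$ with $c_k>0$. If the $c_k$ decrease fast enough, the extension of $wf$ by zero satisfies $[wf]_s\le1$. Then $f=|\Phi(wf)/\sqrt w|^2$ on $\Omega$. ∎

The exponent $1/2$ in Theorem 1.3 is optimal because of constant functions. For the regularity $s/2$, consider $f=\max(x_1,0)^s$. If $f=|F|^2$ with $F\in\Lambda^t$, then $F$ vanishes on a half-space, so $F=O(|x|^t)$ near the origin and $t\le s/2$. For the number of squares, we adapt a one-dimensional example of [2].

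**Proposition 2.3.** *There is a smooth, compactly supported $f\ge0$ on $\mathbb R^d$ which is not a sum of $d$ squares of $C^{1,\beta}_{loc}$ functions for any $\beta>0$.*

*Proof.* For $k\ge1$, let $x_k=2^{-k}e_1$, $\rho_k=2^{-k-3}$, $a_k=\rho_k^k$ and $t_k=a_k^k$. Let $\chi\geq0$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. The series
$$f(x)=\sum_k a_k\,\chi\Big(\frac{x-x_k}{\rho_k}\Big)\big(|x-x_k|^2+t_k^2\big)$$
converges in every $C^m$ norm, and its terms have disjoint supports.

Suppose that $f=|F|^2$ with $F:\mathbb R^d\to\mathbb R^n$ of class $C^{1,\beta}_{loc}$. On the unit ball, $F_k(v)=F(x_k+t_kv)/(t_k\sqrt{a_k})$ satisfies
$$|F_k(v)|^2=1+|v|^2,\qquad [F_k]_{1+\beta}=O(a_k^{k\beta-1/2})\to0 .$$
A subsequence therefore converges uniformly to an affine map $v\mapsto b+Lv$ with $|b+Lv|^2=1+|v|^2$. The vectors $b,Le_1,\dots,Le_d$ are then orthonormal, so $n\ge d+1$. ∎

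## 3. Continuous decompositions for functions on manifolds

### Additional definitions and notations for manifolds

We embed $M$ in some $\mathbb R^N$ and give it the induced metric. Constants may now depend on this embedding. Let $E=TM\oplus\mathbb R$. An *intrinsic rule* assigns to $f$ a section of $E$ whose squared length is $f$.

We use the following theorem of Hirsch [7, 8]: a connected non-compact manifold can be immersed in $\mathbb R^n$ if and only if its tangent bundle admits a continuous injective bundle map into the trivial bundle of rank $n$. Thus the first statement of Theorem 1.2 says that there is such a map $E\to M\times\mathbb R^n$.

### 3.1. The topological obstruction

**Lemma 3.1.** *The second statement of Theorem 1.2 implies the first.*

*Proof.* For $y\in M$ and $t\in[0,1]$, the function $f_{y,t}(x)=|x-y|^2+t^2$ satisfies the SHC on $M$. Its decomposition $F_{y,t}$ depends continuously on $(y,t)$ in $C^1(M,\mathbb R^n)$.

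Since $|F_{y,0}(x)|=|x-y|$, the differential $dF_{y,0}(y)$ is isometric. By compactness, we can fix $t>0$ such that $dF_{y,t}(y)$ is injective for all $y$. The vector $F_{y,t}(y)$ has length $t$. It is orthogonal to the image of $dF_{y,t}(y)$, because $y$ is a critical point of $|F_{y,t}|^2$. Hence
$$(v,\lambda)\in T_yM\oplus\mathbb R\ \longmapsto\ dF_{y,t}(y)v+\lambda F_{y,t}(y)$$
is injective, and it is continuous in $y$. ∎

**Remark.** In optimization, one only decomposes functions whose minimum is zero. This saves at most one square, since the family with $t=0$ already embeds $TM$ in $M\times\mathbb R^n$.

### 3.2. Arbitrary non-negative functions

**Proposition 3.2.** *On the non-negative functions of $\Lambda^s(M)$, there is an intrinsic rule $\Psi$ which is continuous from $\Lambda^s$ to $C^1$ and satisfies $\|\Psi(f)\|^2_{\Lambda^{s/2}}\le C\|f\|_{\Lambda^s}$.*

*Proof.* We decompose an extension of $f$ to $\mathbb R^N$, and then absorb the normal components into the scalar term. Assume first that $\|f\|_{\Lambda^s}\le\varepsilon_1$, for a small constant $\varepsilon_1$.

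*Step 1: extension.* Choose $\delta\in(0,1]$ such that the nearest point projection $\pi$ onto $M$ is smooth on the $2\delta$-neighborhood of $M$. Let $\bar f=\chi\cdot(f\circ\pi)$, where $\chi\ge0$ is a smooth cut-off supported in that neighborhood and equal to $1$ on the $\delta$-neighborhood. For $\varepsilon_1$ small, we have $[\bar f]_s\le\varepsilon_0$ and $r=r_{\bar f}\le\delta/2$. Let $(X,\varphi)$ be given by Theorem 2.1 in $\mathbb R^N$. By (i) and (ii), these maps are bounded in $C^{1,\alpha}$. Along $M$, split $X=X^\top+X^\perp$ into its tangent and normal parts.

*Step 2: the normal part satisfies $|X^\perp|\le Cr^{s/2}$.* This is clear at the zeros of $f$. Let $x\in M$ with $r=r(x)>0$, let $y$ be a base point of $x$, and let $\nu$ be a unit normal vector at $x$. There is a unit normal vector $\nu'$ at $\pi(y)$ with $|\nu-\nu'|\le Cr$.

The points $y$ and $y+r\nu'$ lie in the same normal disc of radius $\delta$, so $\bar f(y+r\nu')=\bar f(y)\le r^s$. Thus $|X|\le r^{1+\alpha}$ at both points, and Taylor's formula gives $|dX(y)\nu'|\le Cr^\alpha$. The matrix $dX(y)$ is bounded, and it is symmetric up to $Cr^\alpha$ by (iii) and (2.1). Since $r\le r^\alpha$, its transpose satisfies $|dX(y)^{*}\nu|\le Cr^\alpha$. Therefore
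$$|\langle X(x),\nu\rangle|\le|X(y)|+|\langle dX(y)(x-y),\nu\rangle|+Cr^{1+\alpha}\le Cr^{1+\alpha}.$$

*Step 3: absorbing the normal part.* On $M$, set $W=(X^\perp,\varphi)$ and $\Psi_0(f)=(X^\top,|W|)$. This is a section of $E$ with squared length $f$. We check that $|W|$ is bounded in $C^{1,\alpha}$.

The map $W$ is bounded in $C^{1,\alpha}$, and $|W|\asymp r^{1+\alpha}$ by (iii) and Step 2. Taylor's formula along geodesics of length $r$ gives $|dW|\le Cr^\alpha$. The differential of $|W|$ is $\langle W/|W|,dW\rangle$ where $r>0$, and zero where $r=0$. Let $x,x'\in M$ be at geodesic distance $h>0$.

- If $h\le r(x)/2$, the unit vector $W/|W|$ varies by at most $Ch/r(x)$ between them. So $d|W|$ varies by at most $Ch^\alpha+Chr(x)^{\alpha-1}\le Ch^\alpha$.
- Otherwise, $d|W|$ is $O(h^\alpha)$ at both points.

*Step 4: continuity.* Projections and norms are $1$-Lipschitz, so (iv) gives $\|\Psi_0(f)-\Psi_0(g)\|_\infty\le C\|f-g\|_\infty^{1/2}$. For a general $f\ne0$, set $\Psi(f)=\sqrt L\,\Psi_0(f/L)$ with $L=\|f\|_{\Lambda^s}/\varepsilon_1$, and set $\Psi(0)=0$. This rule satisfies the stated bound and is continuous into $C^0$. By the Arzelà–Ascoli theorem, it is continuous into $C^1$. ∎

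### 3.3. Functions satisfying the normal Hessian condition

Here the local decomposition comes from Taylor's formula with integral remainder, as in [13, 11]. We need to write it without any choice, and to allow isolated zeros to disappear.

**Proposition 3.3.** *Let $p\ge3$. On the set $\mathcal N$ of $C^p$ NHC functions of a given type, there is an intrinsic rule which is continuous from $C^p$ to $C^{p-2}$.*

*Proof.* The zero function is alone in its type, so we exclude it. Fix $f_0\in\mathcal N$, with set of zeros $\mathcal Z_0$.

*Step 1: the critical manifold persists.* Use a tubular neighborhood of a smooth approximation of $\mathcal Z_0$ to fiber a neighborhood $U$ of $\mathcal Z_0$ smoothly by small discs. We arrange that each disc meets $\mathcal Z_0$ once and transversally, and that $f_0$ has positive definite Hessian along the discs.

If $f\in\mathcal N$ is close to $f_0$, its restriction to each disc has exactly one critical point. By the implicit function theorem, these points form a sub-manifold $V_f$ diffeomorphic to $\mathcal Z_0$, which is a graph depending continuously on $f$ in $C^{p-1}$. It contains the set $\mathcal Z$ of zeros of $f$, and all the critical points of $f$ in $U$.

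We claim that every component of $V_f$ of dimension $j\geq1$ is a component of $\mathcal Z$. Assume this for the dimensions above $j$. A $j$-dimensional component of $\mathcal Z$ then lies in a $j$-dimensional component of $V_f$, and fills it, being open and closed in it. Since $f$ and $f_0$ have the same type, all the $j$-dimensional components of $V_f$ are obtained in this way. The claim follows by descending induction.

The isolated points of $V_f$ are non-degenerate local minima. Hence $V_f$ is the set of critical points of $f$ in $U$, the function $f$ is locally constant on it, and the Hessian along it is positive semi-definite with kernel $TV_f$.

*Step 2: a canonical local decomposition.* For $x$ near $\mathcal Z_0$, let $y$ be the critical point of $f$ nearest to $x$. Let $\gamma:[0,1]\to M$ be the shortest geodesic from $y$ to $x$, and let $h=\gamma'(1)$. Identify the tangent spaces along $\gamma$ by parallel transport. With $\Pi$ the orthogonal projection onto $\ker\nabla^2f(y)$, define
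$$A(x)=\Pi+\int_0^1(1-t)\,\nabla^2f(\gamma(t))\,dt,\qquad \Xi_f(x)=\big(A(x)^{1/2}h,\ \sqrt{f(y)}\big).$$
The geodesic is normal to $V_f$, so $\Pi h=0$, and Taylor's formula gives $|\Xi_f|^2=f$.

The operator $A$ is positive definite on $V_f$. The normal exponential map of $V_f$ is of class $C^{p-2}$, with $p-2\ge1$, and depends continuously on $f$ in that class. By the inverse function theorem, there are therefore open neighborhoods $U'$ of $\mathcal Z_0$ and $\mathcal O$ of $f_0$ in $\mathcal N$ such that $f\in\mathcal O\mapsto\Xi_f\in C^{p-2}(U')$ is well defined and continuous. The last coordinate causes no difficulty, as it is locally constant in $x$. After shrinking $\mathcal O$, there is $\tau_0>0$ with $\{f\le\tau_0\}\subset U'$ for all $f\in\mathcal O$. Note that the formula for $\Xi_f$ does not involve $f_0$.

*Step 3: choosing a level.* Let $(\lambda_k)$ be a locally finite partition of unity on the metric space $\mathcal N$, subordinate to such neighborhoods $\mathcal O_k$ with levels $\tau_k$. Set $\tau(f)=\frac12\sum_k\lambda_k(f)\tau_k$. Given $f$, choose $k$ with $\lambda_k(f)>0$ and $\tau_k$ maximal. Then $f\in\mathcal O_k$, and $\tau<\tau_k$ near $f$. So $\Xi_f$ is defined near $\{f\le\tau(f)\}$ and depends continuously on $f$ there.

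*Step 4: gluing.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. With $\theta=\chi(f/\tau(f))$, set
$$W=\theta\,\Xi_f+(1-\theta)\,(0,\sqrt f).$$
The two vectors being averaged have length $\sqrt f$ and a non-negative inner product, so $|W|^2\ge f/2$. Define $\Psi(f)=\sqrt f\,W/|W|$ on $\{f>0\}$ and $\Psi(f)=\Xi_f$ on $\{f<\tau(f)/4\}$. The two definitions agree on the overlap. On compact subsets of its domain, each depends continuously on $f$ in $C^{p-2}$. ∎

Some restriction such as fixing the type is needed, because the decompositions of Theorem 1.1 are unstable as soon as the zeros are not isolated.

**Proposition 3.4.** *Let $p\ge5$, and let $f_0\in C^p(M)$ satisfy the NHC but not the SHC. For every $R$, every $C^p$ neighborhood of $f_0$ contains a positive function $f$ such that $\|F\|_{C^{p-2}}\ge R$ whenever $f=|F|^2$, whatever the number of squares.*

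*Proof.* Let $k=p-2$. In a suitable chart, the zeros of $f_0$ contain a $C^{p-1}$ curve $\gamma$ with $\gamma(0)=0$ and first coordinate $\gamma_1(t)=t$. Let $\chi\ge0$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For a small fixed $\eta>0$ and all small $\delta>0$, the positive function
$$f=f_0+\eta\,\delta^p\chi(\cdot/\delta)+\delta^{2k}$$
lies in the given neighborhood. If $f=|F|^2$, then $|F(\gamma(0))|\ge\sqrt\eta\,\delta^{p/2}$ and $|F(\gamma(j\delta))|=\delta^k$ for $1\le j\le k$. The $k$-th finite difference of $F\circ\gamma$ gives
$$\sqrt\eta\,\delta^{p/2}-2^k\delta^k\le C_\gamma\|F\|_{C^k}\,\delta^k .$$
Since $k>p/2$, the result follows by letting $\delta\to0$. ∎

### 3.4. Main results

*Proof of Theorem 1.2.* An immersion of $M\times\mathbb R$ in $\mathbb R^n$ gives a smooth injective bundle map $J:E\to M\times\mathbb R^n$. The map $J(J^*J)^{-1/2}$ is smooth and isometric on each fiber. Composing it with the rules of Propositions 3.3 and 3.2 gives the third and fourth statements. Each of them implies the second by restriction, and the second implies the first by Lemma 3.1. ∎

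Let $n(M)$ be the least $n$ for which these statements hold, and let $b(d)$ be the number of ones in the binary expansion of $d$.

**Corollary 3.5.** *If $TM\oplus\mathbb R$ is trivial, then $n(M)=d+1$. Otherwise, $n(M)-1$ is the least dimension of a Euclidean space in which $M$ can be immersed. The maximum of $n(M)$ over closed manifolds of dimension $d$ is $2d+1-b(d)$.*

*Proof.* We always have $n(M)\geq d+1$, with equality exactly when $E$ is trivial. An immersion of $M$ in $\mathbb R^{n-1}$ gives one of $M\times\mathbb R$ in $\mathbb R^n$. Conversely, suppose that $E\oplus E'$ is trivial of rank $n\ge d+2$. Then $TM\oplus E'$ is stably trivial of rank $n-1>d$, hence trivial, and $M$ can be immersed in $\mathbb R^{n-1}$ by [7].

By Cohen's theorem [3], every closed manifold of dimension $d\ge2$ can be immersed in $\mathbb R^{2d-b(d)}$. This gives the upper bound, the circle being covered by the first assertion. For the lower bound, write $d$ as a sum of distinct powers $2^i$, and let $M$ be the product of the spaces $\mathbb{RP}^{2^i}$. Its normal Stiefel–Whitney class of degree $d-b(d)$ is non-zero, so every complement $E'$ has at least this rank. ∎

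For instance, a continuous rule needs three squares on the two-dimensional torus and four on the Klein bottle.

## 4. Proof of the decomposition with $d+1$ squares

This section proves Theorem 2.1. Throughout, $f\ge0$ and $[f]_s\le1$. We write $T_yf$ for the Taylor polynomial of $f$ at $y$, of degree $2$ if $s\le3$ and of degree $3$ otherwise. It satisfies
$$|d^j(f-T_yf)(x)|\le C[f]_s|x-y|^{s-j},\qquad j=0,1,2. \tag{4.1}$$

**Definition 4.1.** A *$K$-model of $f$ at $(z,\rho)$* is a polynomial map $Y:\mathbb R^d\to\mathbb R^d$ of degree at most $2$ such that
$$\|d^2Y\|\le K\rho^{\alpha-1},\qquad \operatorname{dist}(dY(z),\mathbb S_+)\le K\rho^\alpha,\qquad \big|f-|Y|^2\big|\le K\rho^s\ \text{ on }B(z,\rho).$$

Let $f_{z,\rho}(x)=\rho^{-s}f(z+\rho x)$. This function has the same seminorm as $f$, and $r_{f_{z,\rho}}(0)=r_f(z)/\rho$. A map $Y$ is a $K$-model of $f$ at $(z,\rho)$ exactly when $\rho^{-s/2}Y(z+\rho\,\cdot)$ is a $K$-model of $f_{z,\rho}$ at $(0,1)$.

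### Step 1: existence of models

**Lemma 4.2.** *Let $u\ge0$ on $\mathbb R^d$, with $[u]_s\le1$ and $u(y)\le1$. There are $S\in\mathbb S_+$ and a polynomial map $Q$ of degree at most $2$, with coefficients bounded by $C$, such that $Y(x)=S(x-y)+Q(x-y)$ satisfies*
$$\big|u(x)-|Y(x)|^2\big|\le C(1+|x-y|^4)\qquad\text{for all }x.$$

*Proof.* Take $y=0$, and split $T_0u=P_0+P_1+P_2+P_3$ into homogeneous parts. Since $u(\pm x)\ge0$, $P_0\le1$ and $s\le4$, (4.1) gives
$$|P_1(x)+P_3(x)|\le P_2(x)+C_1(1+|x|^4). \tag{4.2}$$
In particular, $P_2\ge-2C_1$ on the unit sphere. There is thus a symmetric matrix $S\succeq I$ with $|Sx|^2=P_2(x)+(2C_1+1)|x|^2$.

Let $v$ be a unit vector and $\sigma=|Sv|\ge1$. Using (4.2) at $tv$ and at $2tv$ separates the two odd terms:
$$t|P_1(v)|+t^3|P_3(v)|\le C(1+\sigma^2t^2+t^4),\qquad t>0.$$
The choices $t=1/\sigma$ and $t=\sigma$ give
$$|P_1(v)|+|P_3(v)|\le C|Sv|. \tag{4.3}$$

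Use an orthonormal basis of eigenvectors of $S$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. Apply (4.3) on the span of $e_i,\dots,e_d$. It shows that the monomials of $P_1+P_3$ whose variable of smallest index is $x_i$ have coefficients bounded by $C\sigma_i$. Grouping the monomials according to this index, we obtain
$$P_1+P_3=2\sum_i\sigma_ix_iQ_i(x)=2\langle Sx,Q(x)\rangle,$$
where $Q$ has degree at most $2$ and bounded coefficients. Finally,
$$|Sx+Q(x)|^2-T_0u(x)=(2C_1+1)|x|^2+|Q(x)|^2-P_0,$$
and we conclude with (4.1). ∎

Applying the lemma to $f_{z,\rho}$ at a base point of the origin shows that *$f$ has a $C$-model at $(z,\rho)$ whenever $\rho>0$ and $\rho\ge r(z)$.* We fix one and call it $Y_{z,\rho}$. These models will be used only in estimates.

### Step 2: uniqueness of models

The matrix $S$ can be arbitrarily large. It is essential that the constant in the next lemma does not depend on its size.

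**Lemma 4.3.** *Let $Y,Y':B(y,\rho)\to\mathbb R^d$ be $C^1$ maps, let $S,S'\in\mathbb S_+$, and let $\eta>0$. Assume that $|Y(y)|\le\eta\rho$ and that, on the ball,*
$$\|dY-S\|\le\eta,\qquad\|dY'-S'\|\le\eta,\qquad\big||Y|-|Y'|\big|\le\eta\rho .$$
*Then $|Y-Y'|\le C\eta\rho$ on the ball.*

*Proof.* By scaling, take $y=0$ and $\rho=\eta=1$. On the unit ball, $|Y(v)-Sv|\le2$ and $|Y'(v)-S'v|\le3$. It is therefore enough to bound $S-S'$. By homogeneity,
$$\big||Sv|-|S'v|\big|\le6|v|\qquad\text{for all }v .$$

Let $e$ and $e'$ be unit eigenvectors of $S$ and $S'$, with eigenvalues $\sigma,\sigma'\ge0$. Then $|Se'|\le\sigma'+6$ and $|S'e|\le\sigma+6$. For $v=e\pm e'$, it follows that $\big||Sv|^2-|S'v|^2\big|\le24(\sigma+\sigma'+6)$. By polarization,
$$|\sigma^2-\sigma'^2|\,|\langle e,e'\rangle|=|\langle(S^2-S'^2)e,e'\rangle|\le12(\sigma+\sigma'+6).$$
Hence $|\langle(S-S')e,e'\rangle|=|\sigma-\sigma'|\,|\langle e,e'\rangle|\le24$ if $\sigma+\sigma'\ge6$, and this bound is trivial otherwise. Letting $e$ and $e'$ run over two orthonormal bases of eigenvectors gives $\|S-S'\|\le24d$. ∎

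**Lemma 4.4.** *Let $K\geq1$, and let $Y,Y'$ be $K$-models of $f$ at $(z,\rho)$ and $(z',\rho')$. Assume that $r(z)\le K\rho$, $|z-z'|\le K\rho$ and $1/K\le\rho'/\rho\le K$. Then on $B(z,K\rho)$, for $j=0,1,2$,*
$$\big|d^j(f-|Y|^2)\big|\le C_K\rho^{s-j},\qquad|d^j(Y-Y')|\le C_K\rho^{s/2-j}.$$

*Proof.* Take $(z,\rho)=(0,1)$. The polynomial $T_0f-|Y|^2$ has degree at most $4$ and is bounded on the unit ball, so its coefficients are bounded. Together with (4.1), this proves the first estimate, even on $B(0,3K)$. The same argument applies to $Y'$.

Let $y$ be a base point of the origin, so that $|y|\le K$ and $f(y)\le K^s$. Then $|Y(y)|\le C_K$, and on $B(y,2K)$ we have
$$\big||Y|-|Y'|\big|\le\big||Y|^2-|Y'|^2\big|^{1/2}\le C_K .$$
By Definition 4.1, $dY$ and $dY'$ stay within $C_K$ of fixed elements of $\mathbb S_+$ on this ball. Lemma 4.3 bounds the polynomial map $Y-Y'$ there, and hence bounds its coefficients. ∎

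### Step 3: a fixed list of models lying below the function

Let $\mathcal U$ be the set of $u\ge0$ with $[u]_s\le\varepsilon_0$ and $1\le r_u(0)\le4$.

**Lemma 4.5.** *If $\varepsilon_0$ is small enough, every $u\in\mathcal U$ has a $C$-model $Y$ at $(0,1)$ such that $u-|Y|^2\ge1/2$ on $B(0,1/2)$.*

*Proof.* Let $\mu$ be the minimum of $u(x)+|x|^2$, attained at a point $y$. We have $\mu\ge1$. This is clear if $|y|\ge1$, and otherwise $\mu\ge u(y)+|y|^s\ge r_u(0)^s$. Evaluating at a base point of the origin gives $\mu\le C$, and so $|y|\le C$.

Since $s>2$, adding a quadratic polynomial does not change the seminorm. We may therefore apply Lemma 4.2 at $y$ to the non-negative function $(u+|x|^2-\mu)/\varepsilon_0$. Let $Y$ be the resulting map multiplied by $\sqrt{\varepsilon_0}$. On the unit ball,
$$\big|u-|Y|^2-(\mu-|x|^2)\big|\le C\varepsilon_0,$$
with $C$ independent of $\varepsilon_0$. It suffices to take $C\varepsilon_0\le1/4$. ∎

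Let $\|\cdot\|_B$ be the uniform norm on the unit ball. In the space of polynomials of degree at most $3$, fix a lattice $\mathcal L$ such that every element is within $1/32$ of $\mathcal L$ for this norm. Decrease $\varepsilon_0$ so that $\|u-T_0u\|_B\le1/32$ on $\mathcal U$. For $a\in\mathcal L$, set
$$\lambda_a(u)=\max\big(0,\ \tfrac18-\|u-a\|_B\big).$$
For $u\in\mathcal U$, at most $C$ of these numbers are non-zero, and at least one is $\geq 1/16$.

We keep only those $a$ for which $\lambda_a(u_a)>0$ for some $u_a\in\mathcal U$. For each of them, we fix such a function $u_a$ and a model $Y_a$ given by Lemma 4.5. If $u\in\mathcal U$ and $\lambda_a(u)>0$, then $\|u-u_a\|_B\le1/4$. Hence
$$Y_a\text{ is a $C$-model of $u$ at }(0,1),\qquad u-|Y_a|^2\ge\tfrac14\ \text{ on }B(0,\tfrac12). \tag{4.4}$$

### Step 4: gluing the models

From now on, $[f]_s\le\varepsilon_0$. Let $\psi\ge0$ be smooth, supported in $B(0,1/2)$ and equal to $1$ on $B(0,1/8)$. Let $\omega(t)=\operatorname{dist}(t,\mathbb R\setminus[1,4])$. Consider the indices $i=(\rho,z,a)$, with $\rho\in2^{\mathbb Z}$, $z\in\frac{\rho}{4\sqrt d}\mathbb Z^d$ and $a$ as above. Define
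$$Y_i(x)=\rho^{s/2}\,Y_a\Big(\frac{x-z}\rho\Big),\qquad w_i(x)=\psi\Big(\frac{x-z}\rho\Big)\,\omega\Big(\frac{r(z)}\rho\Big)\,\lambda_a(f_{z,\rho}).$$
The function $f$ enters only through the last two factors of $w_i$, which do not depend on $x$.

Say that $i$ is *active* at $x$ if $x\in\operatorname{supp}w_i$. In that case, $f_{z,\rho}\in\mathcal U$ and $\rho/2\le r(x)\le9\rho/2$. By (4.4), $Y_i$ is then a $C$-model of $f$ at $(z,\rho)$, and $f(x)-|Y_i(x)|^2\ge\rho^s/4$. At most $C$ indices are active at any point, and the supports are locally finite outside $\mathcal Z$.

Given $x\notin\mathcal Z$, we can choose $\rho$ with $3/2\le r(x)/\rho<3$, then $z$ with $|x-z|\le\rho/8$, and then $a$ with $\lambda_a(f_{z,\rho})\ge1/16$. This shows that $\sum_kw_k(x)\ge c$. The functions $\theta_i=w_i/\sum_kw_k$ thus form a smooth partition of unity outside $\mathcal Z$, with $|d^j\theta_i|\le Cr^{-j}$ for $j\le2$.

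Set $X=\sum_i\theta_iY_i$ outside $\mathcal Z$, and $X=0$ on $\mathcal Z$. Outside $\mathcal Z$, we have the identity
$$G:=f-|X|^2=\sum_i\theta_i\big(f-|Y_i|^2\big)+\frac12\sum_{i,k}\theta_i\theta_k\,|Y_i-Y_k|^2. \tag{4.5}$$
The first sum is at least $cr^s$, and the second is non-negative. By Lemma 4.4, $|d^jG|\le Cr^{s-j}$ for $j\le2$. Hence $\varphi=\sqrt G$, extended by zero on $\mathcal Z$, satisfies
$$\varphi\asymp r^{s/2},\qquad |d^j\varphi|\le Cr^{s/2-j}\quad\text{outside }\mathcal Z,\quad j\le2. \tag{4.6}$$
This proves (i) and the first half of (iii).

### Step 5: regularity

Let $x\notin\mathcal Z$ and $Y=Y_{x,r(x)}$. Applying Lemma 4.4 to $X-Y=\sum\theta_i(Y_i-Y)$ gives $|d^j(X-Y)(x)|\le Cr(x)^{s/2-j}$ for $j\le2$. With (4.6), the map $F=(X,\varphi)$ therefore satisfies
$$|d^2F|\le Cr^{\alpha-1}\quad\text{outside }\mathcal Z. \tag{4.7}$$

Lemma 4.4 also compares $Y_{x,\rho}$ and $Y_{x,\rho'}$ when $r(x)\le\rho\le\rho'\le2\rho$. Since $s/2>1$, the errors on the values and on the first derivatives form geometric series over dyadic scales. Writing $\tilde Y=(Y,0)$, we obtain
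$$\big|d^jF(x)-d^j\tilde Y_{x,\rho}(x)\big|\le C\rho^{s/2-j},\qquad j=0,1,\quad\rho\ge r(x). \tag{4.8}$$
If $x\in\mathcal Z$, the same comparison shows that $d\tilde Y_{x,\rho}(x)$ has a limit as $\rho\to0$, which we provisionally denote $dF(x)$. Since $|Y_{x,\rho}(x)|^2\le C\rho^s$, (4.8) then holds at $x$ for all $\rho>0$.

Let $x\ne x'$ and $h=|x-x'|$. If $h\le r(x)/2$, then (4.7) gives $|dF(x)-dF(x')|\le Chr(x)^{\alpha-1}\le Ch^\alpha$. Otherwise, $\rho=3h$ is at least $r(x)$ and $r(x')$. By (4.8) and Lemma 4.4, at both points, the value and the differential of $F$ agree with those of $\tilde Y_{x,\rho}$ up to $Ch^{1+\alpha}$ and $Ch^\alpha$. Since $\|d^2Y_{x,\rho}\|\le Ch^{\alpha-1}$, we get
$$|dF(x)-dF(x')|\le Ch^\alpha,\qquad|F(x')-F(x)-dF(x)(x'-x)|\le Ch^{1+\alpha}.$$
For $x\in\mathcal Z$, the last inequality shows that $dF(x)$ is indeed the differential of $F$. This proves (ii). The second half of (iii) follows from (4.8) and Definition 4.1, by letting $\rho$ decrease to $r(x)$.

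### Step 6: stability

Let $0<\eta=\|f-g\|_\infty<\infty$. Fix $x$, and assume by symmetry that $r=r_f(x)\ge r_g(x)$.

*Case $r^s\le2\eta$.* Let $\rho=(2\eta)^{1/s}$, and let $y$ be a base point of $x$ for $f$. The ball $B(y,\rho)$ contains $x$, and $r_f,r_g\le3\rho$ on it. On this ball, (iii) gives $\varphi_f,\varphi_g\le C\rho^{s/2}$, and so $\big||X_f|^2-|X_g|^2\big|\le C\rho^s$. By (ii) and (iii), $dX_f$ and $dX_g$ stay within $C\rho^\alpha$ of fixed elements of $\mathbb S_+$. Finally, $|X_f(y)|^2\le f(y)\le\rho^s$. Lemma 4.3 gives $|X_f(x)-X_g(x)|\le C\rho^{s/2}$. Both differences in (iv) are thus at most $C\sqrt\eta$ at $x$.

*Case $r^s>2\eta$.* By (2.2), $r_g(x)\asymp r$. At most $C$ indices are active at $x$ for $f$ or for $g$, and all of them have $\rho\asymp r$. Since $\eta\le C\rho^s$, the corresponding $Y_i$ are $C$-models of both functions. By Lemma 4.4, their values at $x$ differ by at most $Cr^{s/2}$.

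The function $t\mapsto\omega(t^{1/s})$ is Lipschitz, and $\lambda_a$ is $1$-Lipschitz for the uniform norm. With (2.2), this shows that $w_i(x)$, and hence $\theta_i(x)$, changes by at most $C\eta/r^s$ when $f$ is replaced by $g$. The changes in the $\theta_i(x)$ sum to zero, so
$$|X_f(x)-X_g(x)|\le C\eta\,r^{-s/2}\le C\sqrt\eta .$$
In the same way, (4.5) gives $|G_f(x)-G_g(x)|\le C\eta$, and therefore $|\varphi_f(x)-\varphi_g(x)|\le C\sqrt\eta$. This proves (iv), and completes the proof of Theorem 2.1. ∎

## 5. Discussion and possible extensions

We have shown that a non-negative function has a regular square root with values in $TM\oplus\mathbb R$, which can be chosen continuously. The number of scalar squares needed by a continuous rule is the smallest rank of a trivial bundle containing this one. Three questions are not settled here.

The first concerns a single function with degenerate zeros on a manifold for which $TM\oplus\mathbb R$ is not trivial. Theorem 1.2 gives $n(M)\le2d$ squares of class $\Lambda^{s/2}$. Lemma 3.1 only applies to families, so $d+1$ squares might still be enough for each function.

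The second concerns rules defined on all NHC functions at once and continuous from $C^p$ to $C^{p-2}$. They exist for $p=3$ by Theorem 1.2 with $s=3$, and they do not exist for $p\ge5$ by Proposition 3.4. For $p=4$, our rule is bounded in $C^{1,1}$, but we do not obtain continuity in $C^2$.

The third is quantitative. The number of squares is now linear in $d$, but we have not tracked the dependence on $d$ of the constant in Theorem 1.3. Applications to optimization in high dimension would require it.
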